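\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\syz}{\mathrm{syz}}
\newcommand{\adj}{\mathrm{adj}}

\begin{document}

\title{Gaussian HTC-identifiable Graphs Can Need Doubly Exponentially Many Generators in Codimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many polynomials are needed to generate the ideal of equality constraints of a linear structural equation model with an HTC-identifiable graph. Yao and Evans proposed a generating set on the positive definite cone whose size is the codimension of the model. This count is correct in codimension at most one. We prove that in codimension two the worst case over graphs with $n$ vertices is $2^{2^{\Theta(n^2)}}$. The graphs giving the lower bound are acyclic and have no subset cycles, but they contain bows. The lower bound holds in the ring of power series at the identity matrix, so it persists when division by polynomials with no zero on the cone is allowed. The upper bound holds for every mixed graph.
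\end{abstract}

\section{Introduction}

A \emph{linear structural equation model} describes a random vector $X=(X_1,\dots,X_n)^T$ through a system of equations
\[
X_i=\sum_{j\neq i}\lambda_{ji}X_j+\epsilon_i
\]
whose Gaussian errors may be correlated. A graph records which coefficients and which error covariances can be nonzero. Its missing edges force polynomial equations on the covariance matrix of $X$, and we ask how many of these equations it takes to generate the rest.

\subsection{Directed Mixed Graphs}

Let $G=(V,\D,\B)$ be a mixed graph without loops, with $n=|V|$ vertices, directed edges $\D$ and bidirected edges $\B$. We write $\pa(v)$ for the parents of $v$, and call vertices joined by a bidirected edge \emph{siblings}. A \emph{bow} is a pair of vertices joined by edges of both kinds. The model $\M(G)$ consists of the matrices
\begin{equation}\label{eqn: main}
\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1},
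\end{equation}
where $\Lambda$ is supported on $\D$, the matrix $I-\Lambda$ is invertible, and $\Omega$ is positive definite with off-diagonal entries supported on $\B$. Every model contains the identity matrix and lies in the cone $PD_V$ of positive definite matrices.

\subsection{Identifiability}

A \emph{half-trek} from $s$ is a directed path that starts at $s$, or an edge $s\leftrightarrow w$ followed by a directed path that starts at $w$. The directed path may be a single vertex. The following criterion is due to Foygel, Draisma and Drton \cite{FDD}.

\begin{dfn}
The graph $G$ is \emph{HTC-identifiable} if there are sets $S_v\subset V$ and a total ordering $\prec$ such that, for every vertex $v$,
\begin{enumerate}
\item $|S_v|=|\pa(v)|$, and $S_v$ contains neither $v$ nor a sibling of $v$;
\item $S_v$ can be matched to $\pa(v)$ by half-treks whose directed paths are disjoint;
\item $s\prec v$ whenever $s\in S_v$ can be reached from $v$ by a half-trek.
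\end{enumerate}
Following \cite{YE}, we say that there are \emph{no subset cycles} if the sets can be chosen so that the relation $s\in S_v$ is acyclic.
\end{dfn}

For such a graph, $\Lambda$ and $\Omega$ are generically rational functions of $\Sigma$ \cite{FDD}. Counting parameters, the model has codimension
\[
c(G)=\binom n2-|\D|-|\B|.
\]

\subsection{Constraints}

Let $J(G)\subset\R[\Sigma]$ be the ideal of all polynomials that vanish on $\M(G)$. It is prime, since the model has a rational parametrization. Yao and Evans \cite{YE} consider these constraints on the cone $PD_V$, under the name \emph{model ideal}. They substitute the identifying formulas for $\Lambda$ into those entries of $(I-\Lambda)^T\Sigma(I-\Lambda)$ that must vanish and were not used for identification. Their Theorem 3.3 states that the resulting $c(G)$ expressions generate the model ideal. They then argue that the list is minimal when there are no subset cycles, and conjecture that it always is. By Krull's height theorem, $c(G)$ generators of an ideal of height $c(G)$ are always minimal. The essential question is therefore whether so few elements can generate.

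The expressions have denominators, and generically they do describe the model \cite{OM}. The denominators can vanish inside the cone, however. Van Ommen and Drton \cite{OD} observed that clearing them can introduce spurious components. They showed that these avoid the cone for ancestral graphs and avoid the identity matrix for bow-free acyclic graphs. Van Ommen \cite[Example 2 and Appendix A.2]{vO} gave a graph with $c(G)=2$ whose ideal needs three generators. Instrumental variables give a similar example.

\begin{ex}\label{ex: IV}
Take five vertices, the directed edge $4\to5$, and all bidirected edges except $i\leftrightarrow5$ for $i=1,2,3$. Then $c(G)=2$ and $\sigma_{i5}=\lambda_{45}\sigma_{i4}$ for $i=1,2,3$. With $S_5=\{1\}$, the proposed generators are $\sigma_{i5}-\sigma_{i4}\sigma_{15}/\sigma_{14}$ for $i=2,3$. The ideal $J(G)$ needs all three $2\times2$ minors of $\Sigma_{\{1,2,3\},\{4,5\}}$. They correspond to the three basic linear relations, with polynomial coefficients, among $\sigma_{14},\sigma_{24},\sigma_{34}$.
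\end{ex}

With more regressors and instruments, this example needs a number of generators that is linear in $n$. We know of no published bound in codimension two that grows faster, so one might hope to repair the list of \cite{YE} with a modest number of additions. We will show that this is impossible. To allow for the different ways of working on the cone, we count generators locally.

\begin{dfn}
Write $\mu(\cdot)$ for the least number of generators of a module. Put $\mu(G)=\mu(J(G))$, and let $\mu_0(G)$ be the least number of generators of the ideal $J(G)\,\R[[\Sigma-I]]$ in the ring of formal power series at the identity matrix.
\end{dfn}

Taylor expansion shows that $\mu_0(G)$ is a lower bound for the number of generators of the ideal spanned by $J(G)$ in any of the following rings: the polynomials, the rational functions without poles on $PD_V$, and the analytic or smooth functions on $PD_V$. Our statements concern generation of the ideal. As a set, any real variety is cut out by one sum of squares.

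\begin{thm}\label{thm: main}
There are constants $0<\gamma<\Gamma$ such that the following hold for graphs with $n$ vertices, for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] If $G$ is HTC-identifiable and $c(G)\leq1$, then $\mu(G)=c(G)$.
\item[(b)] For $c=2$, and more generally for every integer $2\leq c\leq n^2/10$, there is an acyclic HTC-identifiable graph $G$ with no subset cycles and $c(G)=c$ such that
\[
\mu(G)\geq\mu_0(G)\geq 2^{2^{\gamma n^2}}.
\]
Any set of polynomials that generates $J(G)\,\R[[\Sigma-I]]$ has a member of degree at least $2^{2^{\gamma n^2}}$.
\item[(c)] For every mixed graph $G$, the ideal $J(G)$ is generated by at most $2^{2^{\Gamma n^2}}$ polynomials, each of degree at most $2^{2^{\Gamma n^2}}$.
\end{enumerate}
\end{thm}

Parts (a) and (c) follow from standard results, and part (b) is our contribution. We will replace the three covariances in Example \ref{ex: IV} by three functions that have a very large number of relations. The rest of the graph has to compute these functions without imposing any constraint of its own.

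Several algebraic ingredients come from earlier work. The source of doubly exponential growth is the construction of Mayr and Meyer \cite{MM}, which Bayer and Stillman \cite{BS} turned into syzygies of large degree. Bruns \cite{Bruns} showed that ideals with three generators can have essentially arbitrary resolutions. The explicit form we use is McCullough's \cite{Mc11}, and he later obtained three-generated ideals and prime ideals of doubly exponential regularity \cite{Mc23}. Rees-type algebras are used in \cite{MP,CCMPV} to convert syzygies into generators of prime ideals, and the last vertex of our graph plays the same role. Polynomial systems were encoded in structural equation models by D\"orfler et al.\ \cite{DZBL}, who may choose the numerical covariance matrix. Here the graph alone must carry the encoding, and it may fall only two edges short of $\binom n2$. To reach the optimal exponent, it must also fit $m^2$ levels of the Mayr--Meyer construction into $O(m)$ vertices.

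\section{Graphs that Compute Determinants}

In this section, we will define a simple kind of program and turn each program into a graph of codimension two. The number of generators for the graph will be at least the number of generating relations among three outputs of the program.

For a list $g=(g_1,\dots,g_r)$ in a Noetherian local ring $T$, a \emph{syzygy} is a vector $a\in T^r$ with $\sum a_ig_i=0$. We write $\syz_T(g)$ for the least number of generators of the module of syzygies. For a list of polynomials with no ring named, $T$ is the local ring at the origin.

\begin{lem}\label{lem: syz}
The number $\syz_T(g)$ does not change if members of $g$ are multiplied by units, or if $T$ is replaced by a flat local extension. If $g$ is split into two lists $g'$ and $g''$, then $\syz_T(g)\geq\syz_{T/\langle g'\rangle}(g'')$.
\end{lem}

\begin{proof}
Multiplying by units gives an isomorphic module. Kernels commute with flat base change, and by Nakayama's lemma a local base change preserves $\mu$. Finally, discarding the coefficients of $g'$ maps the syzygies of $g$ onto the syzygies of $g''$ over $T/\langle g'\rangle$.
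\end{proof}

\subsection{Programs}

A program builds a matrix with a fixed set $P$ of columns, one row at a time. The entries are rational functions of indeterminates, and each indeterminate receives a real \emph{base value} when it is introduced. Let $\cO$ be the local ring of rational functions that are regular at this base point. We write $a\sim a'$ if $a$ and $a'$ differ by a unit factor of $\cO$.

\begin{dfn}\label{dfn: program}
A \emph{cell} is a pair $(A,p)$, where $A$ is a square submatrix of the rows already built, $\det A\neq0$, and $p$ is a column of $A$ in which some cofactor is a unit. The cofactor of a $1\times1$ matrix is $1$. In a new row $h^s$, each column $p$ has one of three types:
\begin{enumerate}
\item \emph{zero}: $h^s_p=0$;
\item \emph{free}: $h^s_p=\zeta_{sp}$;
\item \emph{computed}: $h^s_p=a_{sp}\zeta_{sp}$, where $a_{sp}$ is a function of the earlier indeterminates, $a_{sp}\sim\det A$ for some cell $(A,p)$, and every other column of $A$ has type zero in the new row. We say that the row \emph{uses} this cell.
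\end{enumerate}
Here the $\zeta_{sp}$ are new indeterminates. The \emph{size} of the program is the total number of columns, rows and distinct cells used.
\end{dfn}

\begin{thm}\label{thm: compile}
Suppose that a program of size $\ell$ has three distinct rows $s_1,s_2,s_3$ with nonzero entries $f_1,f_2,f_3$ in the same column $p_*$. For every $n>2\ell$ there is an acyclic HTC-identifiable graph $G$ with $n$ vertices, no subset cycles and $c(G)=2$ such that
\[
\mu_0(G)\geq\syz_{\cO}(f_1,f_2,f_3).
\]
\end{thm}

\subsection{The Graph of a Program}

Let $H$ be the set of rows, let $C$ be the set of cells used, and let $Q$ be a further set with $|Q|=n-\ell-1\geq|P|$. Put $L=P\cup C$ and $R=Q\cup H$. The vertex set is $L\cup R\cup\{o\}$, where $o$ is one more vertex. We choose the parents and the sets $S_v$ as follows.
\begin{itemize}
\item For $v\in P\cup Q$, both $\pa(v)$ and $S_v$ are empty.
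\item For a cell $t=(A,p)$, the set $\pa(t)$ consists of the columns of $A$, and $S_t$ consists of its rows.
\item For a row $s$, the set $S_s$ consists of the columns of type zero in $h^s$ and the cells that $h^s$ uses. We take $\pa(s)$ to be any subset of $Q$ with $|S_s|$ elements, which is possible as $|S_s|\leq|P|$.
\item Finally, $\pa(o)=\{p_*\}$ and $S_o=\{s_1\}$.
\end{itemize}
Every pair of vertices is joined by a bidirected edge, except for the pairs $\{s,v\}$ with $s\in S_v$ and the two pairs $\{o,s_2\}$ and $\{o,s_3\}$.

\begin{lem}\label{lem: HTC}
This graph $G$ is acyclic and HTC-identifiable, has no subset cycles, and satisfies $c(G)=2$.
\end{lem}

\begin{proof}
All parents lie in $P\cup Q$, so $G$ is acyclic. Order the vertices with $P\cup Q$ first, then the rows as they were built, and $o$ last. Insert each cell just before the first row that uses it. Then all of $S_v$ precedes $v$, which gives the ordering condition and excludes subset cycles. It also shows that $\sum_v|S_v|+2=|\D|+2$ bidirected edges are missing, so $c(G)=2$.

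It remains to match $S_v$ to $\pa(v)$ by bidirected edges. For a cell $(A,p)$, a nonzero term of $\det A$ matches rows $s$ to columns $p'$ with $h^s_{p'}\neq0$, and then $s\leftrightarrow p'$. For a row any matching works, since each vertex of $Q$ is a sibling of all other vertices. For $o$ we have $s_1\leftrightarrow p_*$ because $f_1\neq0$.
\end{proof}

Let $G^-$ be $G$ with $o$ deleted, and put $M=\Sigma_{LR}$. Directed edges of $G^-$ stay within $L$ or within $R$, so $\Lambda$ has two blocks $\Lambda_L$ and $\Lambda_R$. Let $r_v=e_v-\sum_{p\in\pa(v)}\lambda_{pv}e_p$, regarded as a vector indexed by the side that contains $v$. Then (\ref{eqn: main}) gives
\begin{equation}\label{eqn: cross}
\omega_{ts}=r_t^TMr_s\qquad(t\in L,\ s\in R).
\end{equation}

\begin{lem}\label{lem: coordinates}
The entries of $M$ are algebraically independent on $\M(G^-)$, and the parameters $\Lambda$ and $\Omega_{LR}$ of $G^-$ are rational functions of $M$. Moreover, $\R[M]$ has a localization $\cO'$ that is a flat local extension of $\cO$, contains the entries of $\Lambda_R$, and satisfies $(Mr_s)_p=h^s_p$ for all $s\in H$ and $p\in P$.
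\end{lem}

\begin{proof}
We adjoin the following indeterminates to those of the program: the entries of the columns $M_{\cdot q}$ for $q\in Q$, the coefficients $\lambda_{qs}$ for $s\in H$ and $q\in\pa(s)$, and one indeterminate $\eta_{st}$ for each row $s$ and each cell $t$ that $s$ does not use. Let $\cO'$ be the local ring at a base point extending that of the program. It is flat over $\cO$. The $\lambda_{qs}$ have base value $0$, and the other base values are chosen below. We will construct the remaining columns of $M$ over $\cO'$, and then show that the entries of $M$ are coordinates for this ring.

\emph{Construction.} For $p\in P$ put $\rho_p=e_p$. For a cell $t=(A,p)$, no row of $A$ uses $t$, so we can put $w_t=(\eta_{st})_{s\in S_t}$ and
\[
\rho_t=(\det A)\,e_t-\adj(A)\,w_t,
\]
where the last vector is supported on $\pa(t)$. Its entry $\tau_t=(\adj(A)w_t)_p$ is a combination of the cofactors in column $p$. We make $\tau_t$ a unit by giving $w_t$ the base value $1$ at a row with a unit cofactor and $0$ elsewhere. All other $\eta_{st}$ have base value $0$.

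Extend each row $h^s$ to a vector $\hat h^s$ indexed by $L$, by setting
\[
\hat h^s_t=\begin{cases}\eta_{st}&\text{if $s$ does not use $t$,}\\[1mm]
\dfrac{\tau_t\,a_{sp}}{\det A}\,\zeta_{sp}&\text{if $s$ uses $t=(A,p)$.}\end{cases}
\]
In the second case the coefficient of $\zeta_{sp}$ is a unit. We claim that
\begin{equation}\label{eqn: orth}
\rho_t^T\hat h^s=0\quad\text{whenever $s\in S_t$ or $t\in S_s$.}
\end{equation}
If $s\in S_t$, this is the identity $A\,\adj(A)=(\det A)I$. If $t\in S_s$ is a column, it has type zero. If $t=(A,p)\in S_s$ is a cell, then $h^s$ vanishes on the other columns of $A$, so $\rho_t^T\hat h^s=(\det A)\hat h^s_t-\tau_th^s_p=0$. Now define
\begin{equation}\label{eqn: column}
M_{\cdot s}=\hat h^s+\sum_{q\in\pa(s)}\lambda_{qs}M_{\cdot q}\qquad(s\in H),
\end{equation}
so that $Mr_s=\hat h^s$.

\emph{Coordinates.} Fix a row $s$. The vectors $\rho_t$ with $t\in S_s$ are linearly independent at the base point. Indeed, the columns of type zero give distinct basis vectors $e_p$. Modulo these, a cell $(A,p)$ gives a vector whose part in $P$ is $-\tau_te_p$, and different cells have different columns $p$. The $\rho_t$ do not involve the columns $M_{\cdot q}$ with $q\in Q$. For generic base values of those columns, all the square matrices
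\[
N_s=\big(\rho_t^TM_{\cdot q}\big)_{t\in S_s,\ q\in\pa(s)}
\]
are therefore invertible at the base point. We fix such values.

Row $s$ has exactly $|P|+|C|=|L|$ indeterminates $\lambda_{qs},\zeta_{sp},\eta_{st}$. The right side of (\ref{eqn: column}) is linear in them. Its coefficients are regular functions of the earlier indeterminates and the columns $M_{\cdot q}$. This linear map is injective when the coefficients are evaluated at the base point. To see this, suppose that $M_{\cdot s}=0$. By (\ref{eqn: orth}) we get $N_s(\lambda_{qs})_q=0$, so the $\lambda_{qs}$ vanish and $\hat h^s=0$. Each $\zeta_{sp}$ and $\eta_{st}$ is a unit multiple of an entry of $\hat h^s$, so these vanish too. By induction on the rows, the entries of $M$ are algebraically independent and $\cO'$ is the local ring of $\R[M]$ at their base values.

\emph{Parameters.} Define $\Lambda_L$ by $r_t=\rho_t/\det A$ for each cell $t=(A,p)$, and define $\Omega_{LR}$ by (\ref{eqn: cross}). By (\ref{eqn: orth}), $\Omega_{LR}$ has the zeros required by $G^-$. We have thus assigned elements of $\R(M)$ to the parameters $\Lambda$ and $\Omega_{LR}$ in such a way that (\ref{eqn: main}) returns $M$. These elements generate the field $\R(M)$. Their number is $\sum_v|\pa(v)|+|L||R|-\sum_v|S_v|=|L||R|$, which is its transcendence degree. Hence they are algebraically independent, and the assignment identifies the field of these parameters with $\R(M)$.
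\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: compile}]
We use the graph of Lemma \ref{lem: HTC}. The parameter set is open, so $J(G)$ is the kernel of the formal substitution (\ref{eqn: main}). Put $L'=L\cup\{o\}$, and let $u=\Sigma_{oR}$, a row vector. All pairs within $L'$ and all pairs within $R$ are siblings. Hence the entries of $\Sigma_{L'L'}$ and $\Sigma_{RR}$ are algebraically independent over $\R[\Lambda,\Omega_{L'R}]$. It follows that $J(G)$ is generated by $J'=J(G)\cap\R[M,u]$.

Scaling $\Omega_{L'R}$ scales $(M,u)$, so $J'$ is homogeneous. Setting $\Sigma_{L'L'}$ and $\Sigma_{RR}$ equal to identity matrices and applying the graded form of Nakayama's lemma, we obtain
\[
\mu_0(G)\geq\mu\big(J'\,\R[[M,u]]\big)=\mu(J').
\]
The structural equation of $o$ gives
\[
u=\lambda_{p_*o}M_{p_*\cdot}+\Omega_{oR}(I-\Lambda_R)^{-1}.
\]
Scaling $\lambda_{p_*o}$ and $\Omega_{oR}$ together scales $u$ alone, so $J'$ is also graded by the degree in $u$. Its part of degree zero vanishes by Lemma \ref{lem: coordinates}. The $u$-linear parts of any generators of $J'$ therefore generate the $\R[M]$-module
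\[
J_1=\{b\in\R[M]^R: ub\in J'\},
\]
and $\mu(J')\geq\mu(J_1)$.

The columns $r_s$ of $I-\Lambda_R$ form a basis of $(\cO')^R$. For $b=\sum_{s\in R}b_sr_s$ with $b_s\in\cO'$, we have
\[
ub=\lambda_{p_*o}\sum_{s\in R}b_s(Mr_s)_{p_*}+\sum_{s\notin\{s_1,s_2,s_3\}}\omega_{os}b_s.
\]
The parameters $\lambda_{p_*o}$ and $\omega_{os}$ appearing here are algebraically independent over $\R(M)$. So $ub$ vanishes exactly when $b_s=0$ for $s\notin\{s_1,s_2,s_3\}$ and $\sum_ib_{s_i}f_i=0$. Since $\cO'$ is a localization of $\R[M]$, the module $J_1\cO'$ is isomorphic to the module of syzygies of $(f_1,f_2,f_3)$ over $\cO'$. By Lemma \ref{lem: syz}, $\mu(J_1)\geq\syz_{\cO'}(f_1,f_2,f_3)=\syz_{\cO}(f_1,f_2,f_3)$.
\end{proof}

\section{Programs with Many Syzygies}

In this section, we will construct a program of size $O(m)$ with three outputs whose syzygies need about $2^{2^{m^2}}$ generators. All implied constants are absolute.

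\subsection{Basic Operations}

We say that $a\in\cO$ is \emph{stored} in column $p$ if some row has a nonzero entry $\sim a$ there. Any later row may then have an entry $a\zeta$ in column $p$, whatever its other entries are, and all such rows can use the same $1\times1$ cell. From now on, entries that are not mentioned have type zero, and base values that are not mentioned are $1$. We will use the identity
\begin{equation}\label{eqn: border}
\det\begin{bmatrix}d_0&&&w_0\\&\ddots&&\vdots\\&&d_m&w_m\\a_0&\cdots&a_m&0\end{bmatrix}=-d_0\cdots d_m\sum_{j=0}^m\frac{a_jw_j}{d_j}.
\end{equation}
If the $d_j$ are units and the sum is nonzero, this matrix and its last column form a cell.

\begin{lem}\label{lem: operations}
At a cost of $O(1)$ in size, we can store in any chosen column the determinant of a cell, a copy of a stored function, or the product of two stored functions. Given stored functions $a_0,\dots,a_r$, we can store $\sum_i\xi_ia_i$ at a cost of $O(r+1)$, where the $\xi_i$ are new coordinates with base value $1$.
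\end{lem}

\begin{proof}
For a cell $(A,p)$, a row with the single entry $(\det A)\zeta$ stores $\det A$ in column $p$. Next, suppose that $a$ is stored in $p$, and that $a'$ is either $1$ or stored in $q\neq p$. Add two rows whose entries in the columns $p,q$ are
\[
\begin{bmatrix}a\zeta_1&0\\ \zeta_2&a'\zeta_3\end{bmatrix}.
\]
Together with $q$ this is a cell, because $\zeta_2$ is a unit, and its determinant is $\sim aa'$. Taking $a'=1$ copies $a$ to any other column, so products can also be stored anywhere.

For the sum, copy the $a_i$ to distinct columns and build the matrix (\ref{eqn: border}), with free entries $d_i,w_i$ and last row $(a_i\zeta_i)_i$. Its determinant is $\sim\sum_i\xi_ia_i$, where $\xi_i=\zeta_iw_i/d_i$ can replace $\zeta_i$ as a coordinate.
\end{proof}

The next lemma packs a long list into three functions. Ideals of this shape were introduced in \cite{Mc11}.

\begin{lem}\label{lem: three}
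Let $g=(g_0,\dots,g_{N-1})$ be a list in a Noetherian local ring $T$ with maximal ideal $\mathfrak m$. Let $\cO$ be the localization of $T[x,y]$ at $\langle\mathfrak m,x,y\rangle$, and put $f=\sum_ix^iy^{N-1-i}g_i$. Then
\[
\syz_{\cO}(x^N,y^N,f)\geq\syz_T(g)/N^2.
\]
\end{lem}

\begin{proof}
Let $K$ be the annihilator of $f$ in $\bar\cO=T[x,y]/\langle x^N,y^N\rangle$. By Lemma \ref{lem: syz}, the left side is at least $\mu_{\bar\cO}(K)$. As $\bar\cO$ is free of rank $N^2$ over $T$, we have $\mu_T(K)\leq N^2\mu_{\bar\cO}(K)$. The module $K$ is graded by the degree in $x$ and $y$, and in $\bar\cO$ we have
\[
f\cdot\sum_ia_ix^{N-1-i}y^i=x^{N-1}y^{N-1}\sum_ia_ig_i\qquad(a_i\in T).
\]
The part of $K$ of degree $N-1$ is thus the module of syzygies of $g$. It is a direct summand of $K$ over $T$, so $\syz_T(g)\leq\mu_T(K)$.
\end{proof}

\subsection{Arrays of Quadratic Systems}

A single determinant of the form (\ref{eqn: border}) contains $m+1$ products. We will use this to process $m$ copies of a system for the price of one.

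\begin{dfn}
A \emph{quadratic system} in $z_1,\dots,z_k$ is a list of polynomials $z_az_b-z_cz_d$ with $0\leq a,b,c,d\leq k$, where $z_0=1$ and neither term is constant. An \emph{$m$-fold array} over it consists of $m$ copies of the list, in disjoint variables $z_{ja}$ with $1\leq j\leq m$ and $1\leq a\leq k$, together with some \emph{links}. A link is a difference $z_{ja}-z_{j'a'}$ of two distinct variables.
\end{dfn}

\begin{prop}\label{prop: array}
Let $\F$ be an $m$-fold array with $O(m)$ links, over a quadratic system $\E$ with $O(m)$ variables and $O(m)$ polynomials. Then there is a program of size $O(m)$ with nonzero entries $f_1,f_2,f_3$ in one column such that
\[
\syz_{\cO}(f_1,f_2,f_3)\geq\syz(\F)/O(m^4).
\]
\end{prop}

\begin{proof}
We may assume that each link has $j=j'$ or $a=a'$. Otherwise, add a new variable $z_e$ to $\E$ and replace the link by $z_{ja}-z_{je}$, $z_{je}-z_{j'e}$ and $z_{j'e}-z_{j'a'}$. Working modulo the first and third of these, Lemma \ref{lem: syz} shows that $\syz(\F)$ does not decrease.

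Form a list of quadruples, with $(a,b,c,d)$ for each polynomial $z_az_b-z_cz_d$ of $\E$ and $(a,0,0,a)$ for each $1\leq a\leq k$. Number the quadruples and the links together by $e=0,\dots,K-1$, and put $N=(m+1)K=O(m^2)$.

\emph{Weights.} Begin with a row that has two free entries $x,y$ with base value $0$. Using $O(m)$ products, store $x^N$, $y^N$ and
\[
\beta_j=x^jy^{m-j}\quad(0\leq j\leq m),\qquad\alpha_e=x^{(m+1)e}y^{(m+1)(K-1-e)}\quad(0\leq e<K).
\]
Then $\alpha_e\beta_j=x^iy^{N-1-i}$ with $i=(m+1)e+j$, and each $0\leq i<N$ occurs once.

\emph{Variables.} Take new columns $p_0,\dots,p_m$ and $q_0,\dots,q_k$, and store $\beta_j$ in $p_j$. For each $0\leq a\leq k$, add a row $\mathbf v_a$ with the entry $\beta_jv_{ja}$ in column $p_j$ for all $j$. These rows share the same $m+1$ cells. For each $0\leq j\leq m$, add a row $\mathbf w_j$ with the free entry $d_j$ in column $p_j$ and the free entry $w_{ja}$ in column $q_a$ for all $a$. The indeterminates $v_{ja}$ and $w_{ja}$ have base value $0$ when $j,a\geq1$, and base value $1$ otherwise. Put
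\[
z_{ja}=\frac{w_{ja}w_{00}}{w_{j0}w_{0a}},\qquad z'_{ja}=\frac{v_{ja}v_{00}}{v_{j0}v_{0a}}.
\]
Both are equal to $1$ if $j=0$ or $a=0$.

\emph{Equations.} Apply (\ref{eqn: border}) to the rows $\mathbf w_0,\dots,\mathbf w_m,\mathbf v_a$ and the columns $p_0,\dots,p_m,q_b$. For any pair $a,b$, this stores
\[
\Pi_{ab}=\sum_{j=0}^m\beta_j\,v_{ja}w_{jb}/d_j
\]
at a cost of $O(1)$. Each link can also be stored at a cost of $O(1)$, since
\[
z_{ja}-z_{ja'}\sim w_{ja}w_{0a'}-w_{ja'}w_{0a},\qquad z_{ja}-z_{j'a}\sim w_{ja}w_{j'0}-w_{j'a}w_{j0}
\]
are $2\times2$ minors with a unit entry. Write $l_e$ for link number $e$. By Lemma \ref{lem: operations} we can store
\[
f=\sum_{e=(a,b,c,d)}\alpha_e\big(\xi_e\Pi_{ab}-\xi'_e\Pi_{cd}\big)+\sum_{e\text{ a link}}\xi_e\,\alpha_e\beta_0\,l_e,
\]
where the $\xi_e$ and $\xi'_e$ are new coordinates with base value $1$. Finally, copy $x^N$, $y^N$ and $f$ to one column. The total size is $O(m)$.

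\emph{Syzygies.} We have $f=\sum_ix^iy^{N-1-i}g_i$, where the $g_i$ lie in the local ring $T$ of the coordinates other than $x$ and $y$. For a link $e$, the coefficient of $\alpha_e\beta_0$ is $\sim l_e$, and the coefficients of $\alpha_e\beta_j$ with $j\geq1$ are zero. For a quadruple $e=(a,b,c,d)$, the coefficient of $\alpha_e\beta_j$ is
\begin{equation}\label{eqn: coefficient}
\frac{\xi_ev_{ja}w_{jb}-\xi'_ev_{jc}w_{jd}}{d_j}\ \sim\ z'_{ja}z_{jb}-\kappa_ez'_{jc}z_{jd},\qquad\text{where }\kappa_e=\frac{\xi'_ev_{0c}w_{0d}}{\xi_ev_{0a}w_{0b}}.
\end{equation}
Take $\kappa_e$, $z_{ja}$ and $z'_{ja}$ (for $j,a\geq1$) as coordinates of $T$ in place of $\xi'_e$, $w_{ja}$ and $v_{ja}$. For $j=0$, the right side of (\ref{eqn: coefficient}) is $1-\kappa_e$. Modulo these elements, the quadruples $(a,0,0,a)$ give $z'_{ja}-z_{ja}$. Modulo both families, $T$ becomes a localized polynomial ring in the $z_{ja}$ and some further variables, and the other nonzero $g_i$ become unit multiples of the members of $\F$. Hence $\syz_T(g)\geq\syz(\F)$ by Lemma \ref{lem: syz}, and Lemma \ref{lem: three} completes the proof.
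\end{proof}

\subsection{The Mayr--Meyer Binomials}

The construction of \cite{MM} is arranged in levels. Level $0$ has variables $\mathsf s,\mathsf f,\mathsf c_j,\mathsf b_j$ and binomials $\mathsf s\mathsf c_j-\mathsf f\mathsf c_j\mathsf b_j^2$, for $1\leq j\leq4$. Each higher level has fourteen new variables $\mathsf S,\mathsf F,\mathsf Q_j,\mathsf C_j,\mathsf B_j$. Writing the corresponding variables of the preceding level in lower case, its ten binomials are
\begin{gather*}
\mathsf S-\mathsf Q_1\mathsf s\mathsf c_1,\qquad
\mathsf Q_1\mathsf f\mathsf c_1\mathsf b_1-\mathsf Q_2\mathsf s\mathsf c_2,\qquad
\mathsf Q_2\mathsf f\mathsf c_2-\mathsf Q_3\mathsf f\mathsf c_3,\\
\mathsf Q_3\mathsf s\mathsf c_3\mathsf b_1-\mathsf Q_2\mathsf s\mathsf c_2\mathsf b_4,\qquad
\mathsf Q_3\mathsf s\mathsf c_3-\mathsf Q_4\mathsf f\mathsf c_4\mathsf b_4,\qquad
\mathsf Q_4\mathsf s\mathsf c_4-\mathsf F,\\
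\mathsf Q_2\mathsf C_j\mathsf f\mathsf b_2-\mathsf Q_2\mathsf C_j\mathsf B_j\mathsf f\mathsf b_3\qquad(1\leq j\leq4).
\end{gather*}
Fix $k\geq1$ and put $E=2^{2^k}$. Let $\mathfrak b$ be the ideal generated by the binomials of levels $0,\dots,k$. From now on $\mathsf S$, $\mathsf F$, $\mathsf C=\mathsf C_1$ and $\mathsf B=\mathsf B_1$ denote variables of level $k$.

\begin{thm}[{Mayr and Meyer \cite[Lemmas 6 and 8]{MM}}]\label{thm: MM}
Among the monomials divisible by $\mathsf S$ or by $\mathsf F$, exactly two are congruent to $\mathsf{SC}$ modulo $\mathfrak b$, namely $\mathsf{SC}$ and $\mathsf{FCB}^E$.
\end{thm}

Let $\cL$ be the list of these binomials, homogenized with a new variable $\theta$, together with the monomials $\mathsf{SC}$ and $\mathsf{FC}$. Let $Z$ be its graded module of syzygies over the polynomial ring, and let $\mathfrak m$ be the ideal generated by the variables. The next lemma is a version of the argument in \cite{BS}.

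\begin{lem}\label{lem: degree}
The space $Z/\mathfrak mZ$ is nonzero in some degree $d\geq E$.
\end{lem}

\begin{proof}
For a syzygy, let $\alpha$ and $\beta$ be its coefficients of $\mathsf{SC}$ and $\mathsf{FC}$. Homogenizing a representation of $\mathsf{SC}-\mathsf{FCB}^E\in\mathfrak b$ gives a syzygy in which $\alpha$ is a power of $\theta$. So any homogeneous generating set of $Z$ has a member in which $\alpha$ contains a pure power of $\theta$, possibly $\theta^0$, with nonzero coefficient.

Set $\theta=1$ in this member. Then $\alpha\,\mathsf{SC}+\beta\,\mathsf{FC}\in\mathfrak b$, and $\alpha$ has a nonzero constant term. In any element of $\mathfrak b$, the coefficients of the monomials in one congruence class sum to zero. By Theorem \ref{thm: MM}, the constant term of $\alpha$ and the coefficient of $\mathsf B^E$ in $\beta$ therefore sum to zero. Hence $\deg\beta\geq E$.
\end{proof}

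We now use polarization to turn one generator of large degree into many generators. Replace each variable $z$, including $\theta$, by two variables $z^{(1)}$ and $z^{(2)}$. Write each binomial of $\cL$ as $z_1\cdots z_r-z'_1\cdots z'_r$, with the factors in a fixed order, and replace it by the $2^r$ binomials
\[
z_1^{(i_1)}\cdots z_r^{(i_r)}-{z'_1}^{(i_1)}\cdots{z'_r}^{(i_r)},\qquad i_1,\dots,i_r\in\{1,2\}.
\]
Treat the two monomials in the same way, and call the resulting list $\tilde\cL$.

\begin{lem}\label{lem: polar}
We have $\syz(\tilde\cL)>E$.
\end{lem}

\begin{proof}
Let $\tilde T$ be the new polynomial ring, and let $\tilde{\mathfrak m}$ be generated by its variables. The group $GL_2$ acts on each pair $z^{(1)},z^{(2)}$ by its standard representation $U$. The list $\tilde\cL$ defines an equivariant map
\[
\bigoplus_{g\in\cL}\tilde T\otimes U^{\otimes\deg g}\longrightarrow\tilde T,
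\]
whose kernel $\tilde Z$ is the module of syzygies. So $W=\tilde Z/\tilde{\mathfrak m}\tilde Z$ is a polynomial representation of $GL_2$, of dimension $\syz(\tilde\cL)$. Elements of weight $(d,0)$ involve only the superscript $1$. The weight space of $W$ for $(d,0)$ is thus the part of $Z/\mathfrak mZ$ of degree $d$, which is nonzero for some $d\geq E$ by Lemma \ref{lem: degree}. A finite-dimensional representation of $SL_2$ in which the weight $d$ occurs has dimension at least $d+1$.
\end{proof}

\begin{prop}\label{prop: layout}
For every $m\geq1$ there is an $m$-fold array $\F$ that satisfies the hypotheses of Proposition \ref{prop: array} and has $\syz(\F)>2^{2^{m^2}}$.
\end{prop}

\begin{proof}
Take $k=m^2$. We cut $\tilde\cL$ into a bottom piece (level $0$), $m$ blocks of $m$ consecutive levels each, and a top piece (the polarized monomials). The blocks agree up to renaming variables. Each piece shares only $O(1)$ variables with the next one. Apart from $\theta^{(1)}$ and $\theta^{(2)}$, no variable occurs in two pieces that are not adjacent.

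Let $\E$ consist of one bottom piece, one block and one top piece, written in disjoint variables. We rewrite it as a quadratic system. Each monomial has degree at most five, and we name it through a chain of auxiliary variables and polynomials $z_{\mathrm{new}}-z_az_b$. A binomial then becomes $z_a-z_c$. A monomial of the top piece becomes a variable $z_a$, which we replace by $z_a-z_a^2$, a unit multiple of it at the origin. This system has $O(m)$ variables and polynomials.

In the $m$-fold array, use $O(m)$ links to join the $m$ blocks in a chain, to attach the bottom and top pieces of the first copy at the two ends, and to identify the copies of $\theta^{(1)}$ and of $\theta^{(2)}$ along the chain. Now factor out the links, the auxiliary polynomials, and all polynomials in the unused bottom and top pieces. The unused pieces have their own variables, so the quotient is a localization of $\tilde T\otimes_\R T'$ for some $\R$-algebra $T'$. It is therefore a flat local extension of $\tilde T_{\tilde{\mathfrak m}}$. The remaining polynomials are the members of $\tilde\cL$ up to units. The result follows from Lemmas \ref{lem: syz} and \ref{lem: polar}.
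\end{proof}

\section{Generators of the Model Ideal}

In this section, we will combine the preceding results to prove Theorem \ref{thm: main}. We use twice the following observation: polynomials in $\Sigma$ of degree at most $d$ span a space of dimension at most $(d+1)^{n^2}$.

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm: main}(b)]
Propositions \ref{prop: array} and \ref{prop: layout} give a program of size at most $\kappa m$, for an absolute constant $\kappa$, whose three outputs have at least $2^{2^{m^2}}/O(m^4)$ generating syzygies. Take $m=\lfloor(n-1)/(2\kappa)\rfloor$. Theorem \ref{thm: compile} gives a graph with $n$ vertices, $c(G)=2$ and
\[
\mu_0(G)\geq2^{2^{m^2}}/O(m^4)=2^{2^{\Omega(n^2)}}.
\]

For larger $c$, delete $c-2$ bidirected edges within $Q$. There are enough of them when $n\geq20$, since $|Q|\geq(n-1)/2$. The sets $S_v$ and their half-treks are unaffected. The vertices of $Q$ have no parents, so $\sigma_{qq'}=\omega_{qq'}$, and the new ideal is generated by $J'$ and the variables $\sigma_{qq'}$ of the deleted edges. These variables vanish when $\Sigma_{RR}=I$. The inequality $\mu_0(G)\geq\mu(J')$ in the proof of Theorem \ref{thm: compile} therefore still holds.

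Finally, if polynomials of degree at most $d$ generate $J(G)\,\R[[\Sigma-I]]$, then so does a basis of their span. Hence $(d+1)^{n^2}\geq\mu_0(G)$, which gives $d\geq2^{2^{\Omega(n^2)}}$.
\end{proof}

\subsection{The Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm: main}(a) and (c)]
For (a), the ideal $J(G)$ is a prime of height $c(G)$ in a polynomial ring. It is zero if $c(G)=0$ and principal if $c(G)=1$.

For (c), let $\mathfrak k\subset\R[\Sigma,\Lambda,t]$ be generated by $t\det(I-\Lambda)-1$ and the entries of $(I-\Lambda)^T\Sigma(I-\Lambda)$ at the missing bidirected edges. Once $\det(I-\Lambda)$ is inverted, (\ref{eqn: main}) is an invertible linear change of variables between $\Sigma$ and $\Omega$. The quotient by $\mathfrak k$ is thus $\R[\Lambda,\Omega,1/\det(I-\Lambda)]$, and $J(G)=\mathfrak k\cap\R[\Sigma]$.

Dub\'e \cite{Dube} proved that an ideal in $N$ variables with generators of degree at most $\delta$ has, for every monomial order, a Gr\"obner basis of degree at most $2(\delta^2/2+\delta)^{2^{N-1}}$. Here $N\leq2n^2$ and $\delta\leq n+1$. An elimination order then yields generators of $J(G)$ of degree at most $d=2^{2^{O(n^2)}}$, and at most $(d+1)^{n^2}$ of them are needed.
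\end{proof}

\subsection{Symbolic Complexity}

Yao and Evans \cite[Section 3.3.2]{YE} note that their symbolic expressions can have very many terms, and that factorization might shorten them. Theorem \ref{thm: main}(b) shows that no such shortening makes a complete generating set tractable. An algorithm that lists generators one by one needs $2^{2^{\Omega(n^2)}}$ steps in the worst case, whether it writes them in expanded form, as determinants or as arithmetic circuits. This is so even when $c(G)=2$ and the sets $S_v$ are supplied. For the same graphs, the parameters can be recovered from a generic covariance matrix in the model with $O(n^4)$ arithmetic operations \cite{YE}.

\section{Conclusion}

In this paper, we have shown that the codimension of an HTC-identifiable model determines the number of generators of its ideal only when it is zero or one. In codimension two, the worst case is $2^{2^{\Theta(n^2)}}$ both for the number of generators and for their largest degree. Up to the constant in the top exponent, this is as large as it can be for any mixed graph. The lower bound holds at the identity matrix, for acyclic graphs without subset cycles. Restricting to the positive definite cone therefore does not remove the need to invert the denominators of the identifying formulas, if one wants a short list of generators.

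Our graphs contain bows. For bow-free acyclic graphs, the denominators can be chosen not to vanish at the identity matrix \cite{OD}, so our argument does not apply to them. We leave open how many generators a bow-free acyclic graph of codimension two can need at other points of the cone.

\end{document}
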